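\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cZ{{\cal Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Accelerated Linear Convergence of Averaged PDMM with Inequality Constraints under Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the primal-dual method of multipliers (PDMM) can solve separable convex problems with inequality constraints over an unreliable network. The updates are i.i.d.\ over time, and each variable is updated with probability at least $p$. Suppose that the costs are strongly convex, so that the dual cost is $L$-smooth, and that the dual problem has quadratic growth with constant $\sigma\leq L$. We prove that averaged PDMM with step size $1/\sqrt{\sigma L}$ converges linearly with time constant $O(\sqrt{L/\sigma}/p)$. The rate holds in mean square if the growth is global, and asymptotically, almost surely, if it is local. No momentum or restart is used, and the constraints may be linearly dependent and degenerate. The proof applies to Douglas-Rachford splitting of any sum of a smooth and a nonsmooth convex function, where it shows that quadratic growth of the sum can replace strong convexity of one term. For costs that are not strongly convex, including linear programs, we add one local variable per directed edge. With equal update probabilities and an error bound with constant $H$, the tuned variant has time constant $O(H/p)$ in the same sense. Finally, we show that no distributed algorithm improves either time constant by more than a constant factor in the worst case.
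\end{abstract}

\section{Introduction}

Many tasks in sensor networks, machine learning and resource allocation amount to minimising a sum of local costs subject to constraints between neighbouring devices. The primal-dual method of multipliers (PDMM) \cite{zhang,sherson} solves such problems by exchanging messages along the edges of the network. Heusdens and Zhang \cite{source} extended it from equality to inequality constraints by replacing the permutation that models the data exchange with a reflection. The resulting algorithm, IEQ-PDMM, also accommodates cone constraints \cite{conic}, and its half-averaged form is an instance of the alternating direction method of multipliers (ADMM).

The simulations in \cite{source} show fast convergence that degrades gracefully when transmissions are lost. The analysis there establishes convergence but gives no rate. The difficulty lies in the reflection. It makes the iteration nonlinear even for quadratic costs, so that spectral methods do not apply. Moreover, neither of the two functions in the underlying splitting is strongly convex in general. The question we address is whether a method with so little structure can compete with accelerated methods, and whether it can do so without synchronisation.

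\subsection{Related work}

Giselsson and Boyd \cite{gb} showed that tuned Douglas-Rachford splitting has time constant $O(\sqrt{L/\sigma})$ when one term is both $L$-smooth and $\sigma$-strongly convex. For ADMM this requires a constraint matrix of full row rank, which the lifted matrix of PDMM typically lacks. The tight bounds of \cite{ryu} likewise need one term to be strongly monotone on its own. For quadratic programs with inequality constraints, \cite{ghadimi} finds the optimal step size when the rows are independent, and shows that the convergence factor can be arbitrarily close to one otherwise. Square-root improvements are also known for quadratic consensus problems \cite{franca}, where the iteration is linear.

Without rank conditions, linear convergence is usually derived from an error bound \cite{bnp,treek,ding,alacaoglu}. These arguments bound the progress of a single step and give a time constant of the order of the \emph{square} of the error bound constant. For lossy networks, \cite{bastianello} proves local linear convergence of relaxed ADMM on consensus problems.

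Accelerated rates under growth conditions have been obtained with other algorithms. These use momentum or restarts \cite{nng,aujol,fercoq}, and for linear programs restarted averaging \cite{applegate}, including randomised versions \cite{luyang,song}. A restart is a coordinated action of the whole network. The accelerated decentralised methods of \cite{scaman,even} treat consensus constraints and use synchronous rounds or a common clock.

\subsection{Main contribution}

We make three contributions. Firstly, we prove that averaged IEQ-PDMM, without any modification, attains the accelerated rate for strongly convex costs under quadratic growth of the dual problem (Theorem~\ref{th:main}). The costs may be nonsmooth, the multipliers need not be unique, and we do not wait for an active set to be identified. To our knowledge the result is new even for deterministic Douglas-Rachford splitting and ADMM. Secondly, for general convex costs that satisfy an error bound, we show that a local anchor gives the rate of restarted methods without any restart, provided that the update probabilities are equal (Theorem~\ref{th:anchor}). Thirdly, we prove matching worst-case lower bounds, including the dependence on $p$, for arbitrary distributed algorithms (Theorem~\ref{th:lower}).

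Both upper bounds are global when the growth condition is global, and local otherwise. The optimal rates require tuning with a bound on the growth constant. For linear constraints, and costs that are either linear or smooth and strongly convex, we give such bounds explicitly.

\subsection{Organisation of the paper}

Section~\ref{sec:back} collects notation and a lemma on linear convergence, and Section~\ref{sec:pre} states the problem. Section~\ref{sec:main} treats strongly convex costs and Section~\ref{sec:anchor} general convex costs. In Section~\ref{sec:explicit} we evaluate the constants and apply the results to examples from \cite{source}. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:conc} the conclusions.

\section{Background}
\label{sec:back}

\subsection{Notations and functional properties}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|z\|_Q^2=z^TQz$. The corresponding distances to a set are $\dist$ and $\dist_Q$. The closed, proper and convex functions form the class $\Gamma_0$. We denote the conjugate of $f$ by $f^*$, and the indicator function of, projection onto and normal cone of a convex set $M$ by $I_M$, $\Pi_M$ and $N_M$. Given a filtration $({\cal A}_k)$, we write $\E_k$ for the expectation conditional on ${\cal A}_k$.

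A function is $L$-smooth if its gradient is $L$-Lipschitz. If $h$ is convex and $L$-smooth, then $\nabla h$ is $1/L$-cocoercive \cite{bc}. If in addition $h\geq 0$, then $\|\nabla h\|^2\leq 2Lh$, and the descent lemma gives
\begin{equation}
h(w)\leq 2h(w')+L\|w-w'\|^2 .
\label{eq:smooth}
\end{equation}

\subsection{Operator splitting}

Let $h,g\in\Gamma_0$ and $c>0$. For a point $z$, define
\begin{equation}
\begin{aligned}
\mu&=\prox_{ch}(z), & u&=z-\mu,\\
\hat\mu&=\prox_{cg}(\mu-u), & v&=\mu-u-\hat\mu ,
\end{aligned}
\label{eq:split}
\end{equation}
so that $u\in c\,\partial h(\mu)$ and $v\in c\,\partial g(\hat\mu)$. The Peaceman-Rachford operator $T=(2\prox_{cg}-I)\circ(2\prox_{ch}-I)$ is nonexpansive. Hence $G=\frac12(I-T)$ is firmly nonexpansive \cite{bc}, and
\begin{equation}
G(z)=\mu-\hat\mu=u+v .
\label{eq:G}
\end{equation}
We write $\cZ={\rm fix}(T)$. Substituting $z=\mu+u$ and \eqref{eq:G}, we find for every $w$ that
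\begin{equation}
(z-w)^TG(z)=(\mu-w)^Tu+(\hat\mu-w)^Tv+\|G(z)\|^2 .
\label{eq:id}
\end{equation}

\subsection{From summability to linear convergence}

\begin{definition}[Time constant]
A nonnegative process $(d_k)$, with $d_0$ deterministic, has \emph{time constant $\tau$ on radius} $\rho\in(0,\infty]$ if the following hold, where $E_k$ is the event $\{d_0,\ldots,d_k\leq\rho\}$:
\begin{enumerate}
\item $\E(d_k^2 1_{E_k})\leq e^{1-k/\tau}d_0^2$ for all $k$;
\item $\Pr\{\sup_k d_k>\rho\}\leq d_0^2/\rho^2$;
\item $\limsup_k k^{-1}\log d_k^2\leq -1/\tau$ almost surely.
\end{enumerate}
\end{definition}
For $\rho=\infty$, the first property is a global mean-square bound. The third holds from every starting point, whatever $\rho$ is. The next lemma is a version of Datko's argument \cite{datko}.

\begin{lemma}
\label{lem:datko}
Let $(d_k^2)$ be a supermartingale and $\tau\geq1$. Suppose that for all $j$,
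\begin{equation}
\sum_{k\geq j}\E_j\min\{d_k,\rho\}^2\leq \tau d_j^2 .
\label{eq:sum}
\end{equation}
Then $(d_k)$ has time constant $\tau$ on radius $\rho$.
\end{lemma}
\begin{proof}
The sequence $m_k=\E(d_k^21_{E_k})$ is nonincreasing. By \eqref{eq:sum}, its tails $S_j=\sum_{k\geq j}m_k$ satisfy $S_j\leq\tau m_j$. Hence $S_{j+1}\leq(1-1/\tau)S_j$ and $S_j\leq\tau e^{-j/\tau}d_0^2$. Let $t=\lfloor\tau\rfloor$. For $k\geq t$ we have $\tau m_k\leq(t+1)m_k\leq S_{k-t}$, which gives the first property. For $k<t$ it is trivial. The second property is the maximal inequality for nonnegative supermartingales.

By \eqref{eq:sum}, $d_k\to0$ almost surely, so there is a $j$ with $d_k\leq\rho$ for all $k\geq j$. For each fixed $j$, the argument above gives $\E(d_k^21_{\{d_j,\ldots,d_k\leq\rho\}})\leq e^{1-(k-j)/\tau}d_0^2$. Markov's inequality and the Borel-Cantelli lemma now give the third property.
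\end{proof}

We will repeatedly use the following fact. If $a_k,b_k\geq0$ and $a_{k+1}\leq(1-\gamma)a_k+b_k$ with $\gamma\in(0,1]$, then
\begin{equation}
\gamma\sum_{k=0}^{t}a_k\leq a_0+\sum_{k=0}^{t}b_k \quad\text{for all } t.
\label{eq:filter}
\end{equation}

\section{Problem Setting}
\label{sec:pre}

Let $({\cal V},{\cal E})$ be an undirected graph with $N$ nodes, and let $f_i\in\Gamma_0$. We consider
\begin{equation}
\begin{array}{ll}
\text{minimise} & f(x)=\sum_{i\in{\cal V}}f_i(x_i)\\[1mm]
\text{subject to} & A_{ij}x_i+A_{ji}x_j\preceq b_{ij},\quad (i,j)\in{\cal E},
\end{array}
\label{eq:primal}
\end{equation}
where any of the rows may be imposed as equalities. Node constraints are included through dummy nodes, as in \cite{source}. We collect the $m$ rows in $A$ and $b$. The multipliers lie in the cone $K$ of vectors in $\R^m$ that are nonnegative on the inequality rows.

Write $A=C_1+C_2$, where $C_1$ and $C_2$ hold the coefficients of the first and the second endpoint of each edge. Let $C=(C_1^T\;C_2^T)^T$, $d=\frac12(b^T\;b^T)^T$ and $M=\{(\lambda,\lambda)\,|\,\lambda\in K\}$. The lifted dual problem of \cite{source} is to minimise $F=h+g$, where
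\begin{equation}
h(\mu)=f^*(-C^T\mu)+d^T\mu,\qquad g=I_M .
\label{eq:dual}
\end{equation}
For this pair, $T$ is evaluated as
\begin{equation}
\begin{aligned}
x(z)&=\arg\min_x\Big(f(x)+z^TCx+\frac c2\|Cx-d\|^2\Big),\\
y&=z+2c(Cx(z)-d),\\
T(z)&=2\Pi_M(y)-y,
\end{aligned}
\label{eq:pdmm}
\end{equation}
and we have $u=c(d-Cx(z))$ and $-C^T\mu\in\partial f(x(z))$. The first two lines decouple over the nodes. The last line reads $T(z)_{i|j}=\max\{y_{j|i},-y_{i|j}\}$ for an inequality and $T(z)_{i|j}=y_{j|i}$ for an equality.

We assume that $f$ is strongly convex or that $C$ has full column rank, so that $x(z)$ is well defined. We also assume that \eqref{eq:primal} has a primal-dual solution, so that $\cZ\neq\emptyset$. For $z^*\in\cZ$, the point $x(z^*)$ solves \eqref{eq:primal}.

Asynchronous updates and transmission losses are modelled by i.i.d.\ diagonal matrices $U^{(k)}$ with entries in $\{0,1\}$. The entries within one matrix may be dependent. Let $p>0$ be the smallest diagonal entry of $\bar U=\E U^{(k)}$. \emph{Averaged stochastic IEQ-PDMM} is the iteration
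\begin{equation}
Z^{(k+1)}=Z^{(k)}+\alpha U^{(k)}\big(T(Z^{(k)})-Z^{(k)}\big),\quad \alpha\in(0,1),
\label{eq:iter}
\end{equation}
started from a given $z^{(0)}$, with $X^{(k)}=x(Z^{(k)})$. This is the stochastic Banach-Picard iteration of \cite{source} applied to the averaged operator. In particular, a node that receives $y_{j|i}$ compares it with its own current $y_{i|j}$. The synchronous algorithm has $p=1$.

Let ${\cal A}_k$ be generated by $U^{(0)},\ldots,U^{(k-1)}$. As in \cite{iutzeler}, we weight the coordinates by their inverse probabilities. With $Q=p\bar U^{-1}$ we have $pI\preceq Q\preceq I$ and, for ${\cal A}_k$-measurable $a$ and $a'$,
\begin{equation}
\E_k\|a-U^{(k)}a'\|_Q^2=\|a\|_Q^2-2p\,a^Ta'+p\|a'\|^2 .
\label{eq:Q}
\end{equation}

\section{Convergence rate for strongly convex costs}
\label{sec:main}

If $f$ is $\nu$-strongly convex, then $h$ is $L$-smooth with $L=\|C\|^2/\nu$. This is the only property of \eqref{eq:dual} that we need. Throughout this section, $h$ is therefore any $L$-smooth convex function and $g\in\Gamma_0$ is arbitrary. We assume that $F=h+g$ attains its minimum $F^*$ on a nonempty set $\Lambda$.

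For $\mu,\mu'\in\Lambda$, monotonicity of $\partial g$ gives $(\nabla h(\mu)-\nabla h(\mu'))^T(\mu-\mu')\leq0$. By cocoercivity, $c\nabla h$ takes a single value $u^*$ on $\Lambda$. Consequently,
\begin{equation}
\cZ=\Lambda+u^* .
\label{eq:fix}
\end{equation}

Our argument compares the iterates with a running average of the points $\hat\mu$, which the algorithm never computes. This average is nearly optimal, and a step of \eqref{eq:iter} can hardly increase the distance to a nearly optimal point. At the same time the average moves towards the iterate, so the distance between the two shrinks. The following result makes this precise. It needs no growth condition.

\begin{proposition}
\label{prop:key}
Let $c>0$, $\alpha\in(0,1)$, $\ell=\max\{1,cL\}$, $z^*\in\cZ$ and $R=\|z^{(0)}-z^*\|_Q$. Given the iterates \eqref{eq:iter}, there is an adapted sequence $(w_k)$ in ${\rm dom}(g)$ such that
\begin{align}
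\sum_{k\geq0}\E\|Z^{(k)}-u^*-w_k\|_Q^2&\leq\frac{32\,\ell R^2}{\alpha(1-\alpha)p},\label{eq:key1}\\
\sum_{k\geq0}\E\big(F(w_k)-F^*\big)&\leq\frac{7R^2}{4c\,\alpha(1-\alpha)p}.\label{eq:key2}
\end{align}
\end{proposition}
\begin{proof}
Let $\mu^*=z^*-u^*$. Replace $z$ by $z-z^*$, and replace $h$ and $g$ by
\begin{align*}
w&\mapsto c\big(h(\mu^*+w)-h(\mu^*)\big)-w^Tu^*,\\
w&\mapsto c\big(g(\mu^*+w)-g(\mu^*)\big)+w^Tu^*,
\end{align*}
now with step size one. By the optimality conditions of \eqref{eq:split}, this shifts $\mu,\hat\mu,u,v$ by $-\mu^*,-\mu^*,-u^*,u^*$ and leaves $G$ unchanged. It turns $F$ into $c(F(\mu^*+\cdot)-F^*)$. We may thus assume that $h,g\geq0$, $h(0)=g(0)=0$, $z^*=u^*=0$, and that $h$ is $\ell$-smooth.

Let $\mu_k,\hat\mu_k,u_k,v_k,G_k$ be the quantities \eqref{eq:split} and \eqref{eq:G} at $Z^{(k)}$, so that $Z^{(k+1)}=Z^{(k)}-2\alpha U^{(k)}G_k$. Put
\[
\eta=4\alpha p,\qquad \gamma=\frac{\eta}{16\ell},\qquad \bar R^2=\frac{R^2}{1-\alpha}.
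\]
All sums below run over $k=0,\ldots,t$ for an arbitrary $t$. They are finite, because each $Z^{(k)}$ takes finitely many values.

\emph{Step 1: dissipation.} Let $D_k=\mu_k^Tu_k+\hat\mu_k^Tv_k$. Convexity and cocoercivity give
\begin{equation}
D_k\geq h(\mu_k)+g(\hat\mu_k),\qquad D_k\geq\|u_k\|^2/\ell .
\label{eq:D}
\end{equation}
By \eqref{eq:id} and \eqref{eq:Q}, for every ${\cal A}_k$-measurable $w$,
\begin{align}
\E_k\|Z^{(k+1)}-w\|_Q^2={}&\|Z^{(k)}-w\|_Q^2-\eta(1-\alpha)\|G_k\|^2\nonumber\\
&-\eta\big((\mu_k-w)^Tu_k+(\hat\mu_k-w)^Tv_k\big).
\label{eq:step}
\end{align}
Taking $w=0$ and summing, we obtain
\begin{equation}
\eta\sum\E D_k+\eta(1-\alpha)\sum\E\|G_k\|^2\leq R^2 .
\label{eq:diss}
\end{equation}
Let $B_k=2\gamma(\|u_k\|^2+\|G_k\|^2)$. By \eqref{eq:D} and $\ell\geq1$, we have $B_k\leq\frac\eta8(D_k+\|G_k\|^2)$, so that
\begin{equation}
\sum\E B_k\leq\bar R^2/8 .
\label{eq:B}
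\end{equation}
For general $w$, the subgradient inequality bounds the last bracket of \eqref{eq:step} from below by $h(\mu_k)+g(\hat\mu_k)-F(w)\geq-F(w)$. Hence
\begin{equation}
\E_k\|Z^{(k+1)}-w\|_Q^2\leq\|Z^{(k)}-w\|_Q^2+\eta F(w).
\label{eq:near}
\end{equation}

\emph{Step 2: distance to the running average.} Starting from $w_0=r_0=0$ and $\phi_0=0$, define
\begin{align*}
w_{k+1}&=(1-\gamma)w_k+\gamma\hat\mu_k,\\
r_{k+1}&=(1-\gamma)r_k+\gamma G_k,\\
\phi_{k+1}&=(1-\gamma)\phi_k+\gamma D_k .
\end{align*}
Let $e_k=Z^{(k)}-w_k$, and put
\[
S_1=\gamma\sum\E\|e_k\|_Q^2,\qquad S_2=\eta\sum\E F(w_k).
\]
We have
\[
e_{k+1}=(1-\gamma)(Z^{(k+1)}-w_k)+\gamma(Z^{(k+1)}-\hat\mu_k),
\]
where $Z^{(k+1)}-\hat\mu_k=u_k+(I-2\alpha U^{(k)})G_k$ and $\|I-2\alpha U^{(k)}\|\leq1$. Convexity of the squared norm, $Q\preceq I$ and \eqref{eq:near} give
\[
\E_k\|e_{k+1}\|_Q^2\leq(1-\gamma)\|e_k\|_Q^2+\eta F(w_k)+B_k .
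\]
By \eqref{eq:filter} and \eqref{eq:B},
\begin{equation}
S_1\leq R^2+S_2+\bar R^2/8 .
\label{eq:S1}
\end{equation}

\emph{Step 3: cost of the running average.} Since $\mu_k=\hat\mu_k+G_k$, the sequence $w_k+r_k$ is the running average of the points $\mu_k$. By convexity and \eqref{eq:D}, $h(w_k+r_k)+g(w_k)\leq\phi_k$. Together with \eqref{eq:smooth}, this yields
\begin{equation}
F(w_k)\leq2\phi_k+\ell\|r_k\|^2 .
\label{eq:Fw}
\end{equation}
Moreover, $\eta\sum\E\phi_k\leq R^2$ by \eqref{eq:filter} and \eqref{eq:diss}.

It remains to bound $r_k$. Let $s_k=(2\alpha/\gamma)\bar Ur_k$ and $\psi_k=e_k+s_k$. Using $Z^{(k)}-\hat\mu_k=u_k+G_k$, we find
\begin{align*}
e_{k+1}&=(1-\gamma)e_k+\gamma(u_k+G_k)-2\alpha U^{(k)}G_k,\\
s_{k+1}&=(1-\gamma)s_k+2\alpha\bar UG_k .
\end{align*}
In the sum of these recursions, the last terms combine into $2\alpha(\bar U-U^{(k)})G_k$. This has conditional mean zero, and its squared $Q$-norm has conditional expectation at most $\alpha\eta\|G_k\|^2$. Therefore
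\[
\E_k\|\psi_{k+1}\|_Q^2\leq(1-\gamma)\|\psi_k\|_Q^2+B_k+\alpha\eta\|G_k\|^2 .
\]
By \eqref{eq:filter}, \eqref{eq:diss} and \eqref{eq:B},
\[
\gamma\sum\E\|\psi_k\|_Q^2\leq R^2+\tfrac18\bar R^2+\alpha\bar R^2=\tfrac98\bar R^2 .
\]
Since $r_k=(2\gamma/\eta)Qs_k$ and $Q^2\preceq Q$, we have
\[
\eta\ell\|r_k\|^2\leq\frac\gamma4\|s_k\|_Q^2\leq\frac\gamma2\big(\|e_k\|_Q^2+\|\psi_k\|_Q^2\big).
\]
Substituting in \eqref{eq:Fw}, we obtain
\begin{equation}
S_2\leq2R^2+\tfrac12S_1+\tfrac9{16}\bar R^2 .
\label{eq:S2}
\end{equation}

Since $R\leq\bar R$, \eqref{eq:S1} and \eqref{eq:S2} imply $S_1\leq8\bar R^2$ and $S_2\leq7\bar R^2$. Letting $t\to\infty$ and undoing the normalisation gives \eqref{eq:key1} and \eqref{eq:key2}.
\end{proof}

\begin{definition}[Quadratic growth]
The function $F$ has quadratic growth with constant $\sigma>0$ on radius $\rho\in(0,\infty]$ if, for all $w$,
\begin{equation}
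F(w)-F^*\geq\frac\sigma2\min\{\dist(w,\Lambda),\rho\}^2 .
\label{eq:QG}
\end{equation}
\end{definition}

\begin{theorem}
\label{th:main}
Let $h$ be convex and $L$-smooth, let $g\in\Gamma_0$, and let $F=h+g$ have a minimiser and satisfy \eqref{eq:QG}. For all $c>0$ and $\alpha\in(0,1)$, the distance $d_k=\dist_Q(Z^{(k)},\cZ)$ of the iterates \eqref{eq:iter} has time constant
\begin{equation}
\tau=\frac{64\max\{1,cL\}+7/(c\sigma)}{\alpha(1-\alpha)p}
\label{eq:tau}
\end{equation}
on radius $\rho$. In particular, if $\sigma\leq L$, $c=1/\sqrt{\sigma L}$ and $\alpha=\frac12$, then
\[
\tau=\frac{284}{p}\sqrt{\frac L\sigma}.
\]
For problem \eqref{eq:primal} with $\nu$-strongly convex $f$ and solution $x^*$, we also have $\|X^{(k)}-x^*\|^2\leq d_k^2/(4c\nu p)$.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:near} with $w=0$ shows that the expected squared $Q$-distance to any fixed point does not increase in one step. Taking the nearest fixed point, we see that $(d_k^2)$ is a supermartingale. By \eqref{eq:fix}, \eqref{eq:QG} and $Q\preceq I$,
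\[
\min\{d_k,\rho\}^2\leq2\|Z^{(k)}-u^*-w_k\|_Q^2+\frac4\sigma\big(F(w_k)-F^*\big).
\]
Apply Proposition~\ref{prop:key} with $z^*$ nearest to $z^{(0)}$. This gives \eqref{eq:sum} for $j=0$, with $\tau$ as in \eqref{eq:tau}. The Markov property gives it for all $j$, and Lemma~\ref{lem:datko} applies.

For the last claim, let $z^*=\mu^*+u^*\in\cZ$. We have $u-u^*=-cC(x(z)-x^*)$ and $-C^T\mu\in\partial f(x(z))$. Strong convexity then gives
\[
c\nu\|x(z)-x^*\|^2\leq(\mu-\mu^*)^T(u-u^*)\leq\tfrac14\|z-z^*\|^2 .
\]
Finally, $\dist(z,\cZ)^2\leq\dist_Q(z,\cZ)^2/p$.
\end{proof}

\begin{remark}
Both terms in \eqref{eq:tau} are needed. The scalar pair $h(\mu)=\sigma\mu^2/2$, $g=0$ has $G(z)=c\sigma z/(1+c\sigma)$. The pair $h(\mu)=L\mu^2/2$, $g=I_{\{0\}}$ has $G(z)=z/(1+cL)$. For fixed $\alpha$, quadratic growth of $h+g$ thus gives the same order of rate, for every $c$, as strong convexity of $h$ does in \cite{gb}.
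\end{remark}

\begin{remark}
Since $g$ is arbitrary, Theorem~\ref{th:main} covers the cone constraints of \cite{conic} whenever \eqref{eq:QG} holds. With $p=1$ and $\alpha=\frac12$ it is a statement about Douglas-Rachford splitting. It therefore applies to two-block ADMM with one strongly convex block and dual quadratic growth, without rank conditions on the constraint matrices.
\end{remark}

\section{Convergence rate for general convex costs}
\label{sec:anchor}

Linear programs have a nonsmooth dual cost. The natural growth condition in that case is the error bound
\begin{equation}
\min\{\dist(z,\cZ),\rho\}\leq H\|G(z)\|\quad\text{for all } z,
\label{eq:EB}
\end{equation}
where we may take $H\geq1$. Under this condition alone, the iteration \eqref{eq:iter} is not accelerated. For zero costs and homogeneous equality constraints, its synchronous half-averaged form is Douglas-Rachford splitting for two subspaces. The exact convergence factor is then the cosine of their Friedrichs angle $\theta$ \cite{friedrichs}, whereas $H$ is of order $1/\theta$. The time constant is thus of order $H^2$, for every $c$.

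We remedy this by storing a running average and feeding it back. Each node keeps an anchor $w_{i|j}$ next to $z_{i|j}$. With a gain $\gamma\in(0,\frac14]$, \emph{anchored IEQ-PDMM} is
\begin{equation}
\begin{aligned}
Z^{(k+1)}&=Z^{(k)}-U^{(k)}\big(G(Z^{(k)})+\gamma(Z^{(k)}-W^{(k)})\big),\\
W^{(k+1)}&=W^{(k)}+\gamma U^{(k)}(Z^{(k)}-W^{(k)}).
\end{aligned}
\label{eq:anchor}
\end{equation}
On receiving a message, a node performs the half-averaged update and lets $z_{i|j}$ and $w_{i|j}$ move towards each other by a fraction $\gamma$ of their difference. The anchors are never transmitted, and no clock or counter is needed. Auxiliary states of this kind have been used to make continuous-time saddle flows converge \cite{you}. What we add is the optimal rate, under random updates.

\begin{theorem}
\label{th:anchor}
Let $T$ be nonexpansive with $\cZ\neq\emptyset$, let $G=\frac12(I-T)$ satisfy \eqref{eq:EB}, and assume equal update probabilities, $\bar U=pI$. Given the iterates \eqref{eq:anchor}, define
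\[
d_k^2=\min_{z^*\in\cZ}\big(\|Z^{(k)}-z^*\|^2+\|W^{(k)}-z^*\|^2\big).
\]
Then $(d_k)$ has time constant $\tau=(100/\gamma+176\gamma H^2)/p$ on radius $\rho$. In particular, $\gamma=1/(4H)$ gives $\tau=444H/p$.
\end{theorem}
\begin{proof}
Here $Q=I$. Write $G_k=G(Z^{(k)})$ and $\delta_k=Z^{(k)}-W^{(k)}$, and put
\[
D_k=\tfrac p2\|G_k\|^2+p\gamma\|\delta_k\|^2 .
\]
We will use $\|G_k+\gamma\delta_k\|^2\leq\frac32\|G_k\|^2+3\gamma^2\|\delta_k\|^2$, which implies $p\|G_k+\gamma\delta_k\|^2\leq3D_k$. For $z^*\in\cZ$ we have $(Z^{(k)}-z^*)^TG_k\geq\|G_k\|^2$. By \eqref{eq:Q}, the conditional expected change of $\|Z^{(k)}-z^*\|^2+\|W^{(k)}-z^*\|^2$ is therefore at most
\[
p\big(-2\|G_k\|^2-2\gamma\|\delta_k\|^2+\|G_k+\gamma\delta_k\|^2+\gamma^2\|\delta_k\|^2\big)\leq-D_k .
\]
Hence $(d_k^2)$ is a supermartingale and $\sum\E D_k\leq d_0^2$. For a process $a$, write $S(a)=\sum_{k\geq0}\E\|a_k\|^2$, and let $\Omega=d_0^2/(p\gamma)$. Then $S(\delta)\leq\Omega$.

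Define $V_0=W^{(0)}$ and $V_{k+1}=V_k+p\gamma\epsilon_k$, where $\epsilon_k=W^{(k)}-V_k$. Then $\epsilon_{k+1}=(1-p\gamma)\epsilon_k+\gamma U^{(k)}\delta_k$. Separating mean and variance gives
\[
\E_k\|\epsilon_{k+1}\|^2\leq(1-p\gamma)\|\epsilon_k\|^2+p\gamma(1+\gamma)\|\delta_k\|^2,
\]
so that $S(\epsilon)\leq\frac54\Omega$ by \eqref{eq:filter}.

The operator $G$ is maximal monotone, so $J=(I+G/\gamma)^{-1}$ is nonexpansive and fixes $\cZ$. Let $Y_k=J(V_k)$ and $e_k=Z^{(k)}-Y_k$. Then $G(Y_k)=\gamma(V_k-Y_k)$, $\|Y_{k+1}-Y_k\|\leq p\gamma\|\epsilon_k\|$ and $\|e_0\|^2\leq2d_0^2$. Since
\[
G_k+\gamma\delta_k=G_k-G(Y_k)+\gamma(e_k-\epsilon_k),
\]
monotonicity gives $2e_k^T(G_k+\gamma\delta_k)\geq\gamma(\|e_k\|^2-\|\epsilon_k\|^2)$. By \eqref{eq:Q},
\[
\E_k\|Z^{(k+1)}-Y_k\|^2\leq(1-p\gamma)\|e_k\|^2+p\gamma\|\epsilon_k\|^2+3D_k .
\]
We pass from $Y_k$ to $Y_{k+1}$ using $\|a+a'\|^2\leq(1+t)\|a\|^2+(1+1/t)\|a'\|^2$ with $t=p\gamma/2\leq\frac18$. This yields
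\[
\E_k\|e_{k+1}\|^2\leq\Big(1-\frac{p\gamma}2\Big)\|e_k\|^2+\frac{27}8\big(p\gamma\|\epsilon_k\|^2+D_k\big).
\]
By \eqref{eq:filter}, $S(e)\leq2(2+\frac{27}8\cdot\frac94)\Omega\leq20\Omega$. Minkowski's inequality now gives $S(e-\delta)\leq30\Omega$ and $S(e-\delta-\epsilon)\leq44\Omega$.

Note that $W^{(k)}-Y_k=e_k-\delta_k$ and $V_k-Y_k=e_k-\delta_k-\epsilon_k$. Applying \eqref{eq:EB} at $Y_k$, we obtain
\[
\min\{d_k,\rho\}^2\leq2\|e_k\|^2+2\|e_k-\delta_k\|^2+4H^2\gamma^2\|e_k-\delta_k-\epsilon_k\|^2 .
\]
Summing gives \eqref{eq:sum} for $j=0$. The Markov property and Lemma~\ref{lem:datko} complete the proof.
\end{proof}

\begin{remark}
For problem \eqref{eq:primal}, the map $z\mapsto u=c(d-Cx(z))$ is nonexpansive. If $C$ has full column rank, the distance of $X^{(k)}$ to the solution set is therefore at most a constant times $d_k$.
\end{remark}

\section{Explicit rates for linear constraints}
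\label{sec:explicit}

\subsection{Growth constants}

For convex piecewise linear-quadratic costs, both growth conditions hold automatically on some positive radius. For \eqref{eq:QG} this follows from \cite{li}, since $F$ is then piecewise linear-quadratic. For \eqref{eq:EB} it follows from \cite{robinson}, since $G$ is then piecewise affine. We now compute the constants in two cases, using standard error bound arguments \cite{hoffman,wang}.

Let $A\neq0$, and let $\chi$ be the smallest number such that $\|y\|\leq\chi\|A_B^Ty\|$ for all $y$ and all submatrices $A_B$ consisting of linearly independent rows of $A$.

\begin{lemma}[Hoffman bounds]
\label{lem:hoff}
\ \\
(a) For all $\lambda,\lambda'\in\R^m$ there is a $\lambda''$, componentwise between $\lambda$ and $\lambda'$, with $A^T\lambda''=A^T\lambda'$ and $\|\lambda''-\lambda\|\leq\chi\|A^T(\lambda'-\lambda)\|$.\\
(b) Impose each row of $Ax\preceq b$ as an inequality or as an equality. If this system is feasible, the distance from any $x$ to its solution set is at most $\chi$ times the norm of the violation at $x$.
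\end{lemma}
\begin{proof}
(a) Let $\delta=\lambda'-\lambda$. Consider the pointed polyhedron of all $y$ with $A^Ty=A^T\delta$ whose nonzero entries have the sign of the corresponding entries of $\delta$. Write $\delta=y+y'$, with $y$ a convex combination of vertices and $y'$ a recession direction. Vertices are supported on independent rows, so $\|y\|\leq\chi\|A^T\delta\|$. Take $\lambda''=\lambda+y$.

(b) Let $x'$ be the projection of $x$ onto the solution set. By Carath\'eodory's theorem, $x-x'=A_B^Ty$ for independent rows $B$ that are tight at $x'$, with $y$ nonnegative on inequality rows. Then $\|x-x'\|^2=y^T(A_Bx-b_B)$ and $\|y\|\leq\chi\|x-x'\|$. The Cauchy-Schwarz inequality gives the claim.
\end{proof}

\begin{proposition}
\label{prop:const}
Let \eqref{eq:primal} have a solution.\\
(a) If $f$ is $\nu$-strongly convex and $\beta$-smooth, then \eqref{eq:QG} holds with $\sigma=1/(4\beta\chi^2)$ on some radius $\rho>0$, so that
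\[
\sqrt{L/\sigma}=2\sqrt{\beta/\nu}\,\|C\|\chi .
\]
Here $\chi$ may be replaced by any positive upper bound on its value for the rows that are tight at $x^*$.\\
(b) If in addition $b\in{\rm ran}(A)$, and $\chi$ is computed from all rows, we can take $\rho=\infty$.\\
(c) If $f$ is linear and $C$ has full column rank, then \eqref{eq:EB} holds with $H=1+2\sqrt2\,\|C\|\chi$ on some radius $\rho>0$. If all rows are equalities, we can take $\rho=\infty$.
\end{proposition}
\begin{proof}
For $\lambda\in K$, write $\bar\lambda=(\lambda,\lambda)$ and $\Delta=F(\bar\lambda)-F^*$. Let $\lambda^*$ be an optimal multiplier and $s=b-Ax^*$. In (a) and (b), $f^*$ is $1/\beta$-strongly convex. Since $s^T\lambda^*=0$,
\begin{equation}
\Delta\geq\frac1{2\beta}\|A^T(\lambda-\lambda^*)\|^2+s^T\lambda .
\label{eq:gap}
\end{equation}

(b) On $K$, the dual cost depends on $\lambda$ only through $A^T\lambda$. Lemma~\ref{lem:hoff}(a) with $\lambda'=\lambda^*$ thus gives an optimal multiplier within $\chi\sqrt{2\beta\Delta}$ of $\lambda$. Lifting multiplies distances by $\sqrt2$, and \eqref{eq:QG} follows.

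(a) Let $\lambda^0$ be $\lambda$ with the entries on non-tight rows set to zero. By \eqref{eq:gap}, $\|\lambda-\lambda^0\|\leq\Delta/s_0$, where $s_0$ is the smallest positive entry of $s$ ($s_0=\infty$ if there is none). Apply Lemma~\ref{lem:hoff}(a) to $\lambda^0$ and $\lambda^*$, using only the tight rows. The resulting $\lambda''$ is optimal, and
\[
\|\lambda-\lambda''\|\leq\chi\sqrt{2\beta\Delta}+(1+\chi\|A\|)\Delta/s_0 .
\]
For $\Delta$ below some $\Delta_0>0$, this is at most $\chi\sqrt{4\beta\Delta}$. Hence \eqref{eq:QG} holds with $\sigma\rho^2/2=\Delta_0$.

(c) Let $f(x)=\theta^Tx$. Fix $z$, and write $x=x(z)$, $\hat\mu=\bar\lambda$ and $G(z)=(G_1,G_2)$. We have $C^T\mu=-\theta$, $v=G(z)-u\in N_M(\bar\lambda)$ and $u=c(d-Cx)$. Hence
\[
A^T\lambda=-\theta',\qquad Ax-b'\in N_K(\lambda),
\]
where $\theta'=\theta+C^TG(z)$ and $b'=b-(G_1+G_2)/c$. That is, $(x,\lambda)$ is a primal-dual solution for the data $(\theta',b')$.

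Let $S$ consist of the equality rows and the support of $\lambda$. The data that admit a primal-dual solution with the rows $S$ tight and the multiplier supported in $S$ form a polyhedral cone. These cones are closed and finite in number. There is thus an $\varepsilon>0$ such that, whenever $\|G(z)\|\leq\varepsilon$, the cone of $S$ also contains $(\theta,b)$. If all rows are equalities there is only one cone, and $\varepsilon=\infty$.

For such $z$, Lemma~\ref{lem:hoff} gives a primal-dual solution $(x^*,\lambda^*)$ with
\[
\|x-x^*\|\leq\sqrt2\chi\|G(z)\|/c,\quad \|\lambda-\lambda^*\|\leq\chi\|C\|\|G(z)\| .
\]
The point $z^*=\bar\lambda^*+c(d-Cx^*)$ lies in $\cZ$, and $z=\bar\lambda+G(z)+c(d-Cx)$. Therefore $\|z-z^*\|\leq H\|G(z)\|$, and \eqref{eq:EB} holds with $\rho=H\varepsilon$.
\end{proof}

\subsection{Order constraints}

The comparison experiment of \cite{source} minimises $\sum_i\frac12(x_i-a_i)^2$ subject to $x_i\leq x_j$ along oriented edges. Here $b=0$, and $\|C\|^2=\Delta_{\max}$ is the largest degree. The rows of $A$ are dependent as soon as the graph has a cycle.

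Independent rows form a forest, whose nonzero Laplacian eigenvalues are at least $4\sin^2(\pi/2N)\geq4/N^2$ \cite{fiedler}. Hence $\chi\leq N/2$. With $\alpha=\frac12$ and $c=N/\sqrt{\Delta_{\max}}$, Theorem~\ref{th:main} gives
\[
\E\|X^{(k)}-x^*\|^2\leq\frac{e\,d_0^2}{4cp}\exp\Big(-\frac{pk}{284N\sqrt{\Delta_{\max}}}\Big).
\]
This holds for every graph, every orientation, all data and every starting point. For the almost sure asymptotic rate, $N$ can be replaced, in both $c$ and the exponent, by any bound on the number of nodes connected through tight constraints.

\subsection{Target localisation}

The Chebyshev centre and bounding box problems of \cite{source} are linear programs. Whenever such a program has a solution, $C$ has full column rank and the update probabilities are equal, Theorem~\ref{th:anchor} and Proposition~\ref{prop:const}(c) apply. They give the almost sure asymptotic time constant $O(\|C\|\chi/p)$ for every $c$. This bound depends neither on the cost vector nor on $b$, and requires neither uniqueness nor strict complementarity.

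\section{A lower bound for distributed algorithms}
\label{sec:lower}

We allow any, possibly randomised, algorithm with unlimited local computation and message size. In each round, each directed link is available independently with probability $p$. Nothing passes over an unavailable link. The instances below adapt the chain construction used for first-order and decentralised lower bounds \cite{nesterov,scaman}.

\begin{theorem}
\label{th:lower}
Let $q\in[\frac12,1)$ and $k\geq0$. For every algorithm there are two instances of \eqref{eq:primal} on a path, each with a unique solution $x^*\neq0$:
\begin{enumerate}
\item a strongly convex quadratic program with inequality constraints, satisfying \eqref{eq:QG} with $\rho=\infty$ and $\sqrt{L/\sigma}\leq3/(1-q)$;
\item a linear program satisfying \eqref{eq:EB} with $\rho=\infty$ and $H\leq5/(1-q)$.
\end{enumerate}
On each of them, the output $\hat x$ after $k$ rounds satisfies
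\[
\E\|\hat x-x^*\|^2\geq2^{-7}\big(1-2p(1-q)\big)^k\|x^*\|^2 .
\]
\end{theorem}
\begin{proof}
Take a path with $N\geq k+2$ scalar nodes such that $q^{2(N-k-1)}\leq\frac12$. Only node 1 knows a number $a\in\{1,2\}$.

In the first instance, minimise $\frac12(x_1-a)^2+\frac12\sum_{i>1}x_i^2$ subject to $qx_i-x_{i+1}\leq0$ for $i<N$. The solution is $x_i^*=aq^{i-1}/\sum_{j<N}q^{2j}$, where the sum starts at $j=0$. Indeed, all constraints are tight, and the multipliers $\lambda_i=\sum_{j>i}q^{j-i-1}x_j^*$ are nonnegative and satisfy the stationarity conditions. In the second instance, the cost is zero and the constraints are $x_1=a$ and $qx_i-x_{i+1}=0$.

In both cases $\|C\|^2\leq2$ and $\|A^Ty\|\geq(1-q)\|y\|$ for all $y$. Hence $\chi\leq1/(1-q)$, and Proposition~\ref{prop:const} gives the stated constants. Moreover, $x^*=ax^\circ$, where $x_i^\circ$ is proportional to $q^{i-1}$ and does not depend on $a$.

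Run the algorithm for both values of $a$ with the same random choices and link states. Let $B_0=0$. Let $B_{t+1}=B_t+1$ if the link from node $B_t+1$ to node $B_t+2$ is available in round $t$, and $B_{t+1}=B_t$ otherwise. By induction, the nodes $i>B_t+1$ have the same state in both runs after $t$ rounds. At each node $i>B_k+1$, the two squared errors therefore add up to at least $\frac12(x_i^\circ)^2$. By the choice of $N$,
\[
\sum_{i>B_k+1}(x_i^\circ)^2\geq\tfrac12q^{2(B_k+1)}\|x^\circ\|^2 .
\]
The variable $B_k$ is binomial with parameters $k$ and $p$, so $\E q^{2B_k}=(1-p(1-q^2))^k\geq(1-2p(1-q))^k$. For one of the two values of $a$, the mean squared error is thus at least $\frac18q^2(1-2p(1-q))^k\|x^\circ\|^2$. The claim follows from $q^2\geq\frac14$ and $\|x^*\|^2\leq4\|x^\circ\|^2$.
\end{proof}

For large $L/\sigma$ and $H$, the worst-case time constant of every distributed algorithm is consequently at least of order $\sqrt{L/\sigma}/p$ on the first class of problems and $H/p$ on the second. Theorems~\ref{th:main} and~\ref{th:anchor} attain these orders.

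\section{Conclusions}
\label{sec:conc}

We have shown that, for strongly convex costs and a dual problem with quadratic growth, tuned averaged IEQ-PDMM converges at the accelerated linear rate under i.i.d.\ asynchronous updates and transmission losses. The proof uses neither linearity nor the active set, and it applies to Douglas-Rachford splitting with one smooth term in general. For convex costs that satisfy an error bound, a local anchor gives the corresponding rate when the update probabilities are equal. Up to constant factors, neither rate can be improved in the worst case by any distributed algorithm.

The numerical constants have not been optimised. For inequality constraints with general right-hand sides, the radius of growth depends on the data, so the explicit rates are local and asymptotic. We have not treated the non-averaged case $\alpha=1$, updates that are correlated over time, or the choice of $c$ and $\gamma$ without prior bounds on the growth constants.

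\begin{thebibliography}{99}
\bibitem{zhang} G.~Zhang and R.~Heusdens, ``Distributed optimization using the primal-dual method of multipliers,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~4, 2018.
\bibitem{sherson} T.~Sherson, R.~Heusdens and W.~B.~Kleijn, ``Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~5, 2019.
\bibitem{source} R.~Heusdens and G.~Zhang, ``Distributed optimisation with linear equality and inequality constraints using PDMM,'' arXiv:2309.12897.
\bibitem{conic} R.~Heusdens and G.~Zhang, ``Distributed nonlinear conic optimisation with partially separable structure,'' arXiv:2405.09490.
\bibitem{gb} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{ryu} E.~K.~Ryu, A.~B.~Taylor, C.~Bergeling and P.~Giselsson, ``Operator splitting performance estimation: Tight contraction factors and optimal parameter selection,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
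\bibitem{ghadimi} E.~Ghadimi, A.~Teixeira, I.~Shames and M.~Johansson, ``Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{franca} G.~Fran\c{c}a and J.~Bento, ``How is distributed ADMM affected by network topology?'' arXiv:1710.00889.
\bibitem{bnp} H.~H.~Bauschke, D.~Noll and H.~M.~Phan, ``Linear and strong convergence of algorithms involving averaged nonexpansive operators,'' \emph{J. Math. Anal. Appl.}, vol.~421, 2015.
\bibitem{treek} K.~van Treek, J.~F.~Pe\~na, J.~C.~Vera and L.~F.~Zuluaga, ``Linear convergence and error bounds for optimization without strong convexity,'' arXiv:2510.27540.
\bibitem{ding} L.~Ding, H.~Lu and J.~Yang, ``On the local linear convergence of operator splitting methods for conic programming,'' arXiv:2608.16054.
\bibitem{alacaoglu} A.~Alacaoglu, O.~Fercoq and V.~Cevher, ``On the convergence of stochastic primal-dual hybrid gradient,'' \emph{SIAM J. Optim.}, vol.~32, 2022.
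\bibitem{bastianello} N.~Bastianello, R.~Carli, L.~Schenato and M.~Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{nng} I.~Necoara, Yu.~Nesterov and F.~Glineur, ``Linear convergence of first order methods for non-strongly convex optimization,'' \emph{Math. Program.}, vol.~175, 2019.
\bibitem{aujol} J.-F.~Aujol, C.~Dossal, H.~Labarri\`ere and A.~Rondepierre, ``Heavy ball momentum for non-strongly convex optimization,'' preprint, 2024.
\bibitem{fercoq} O.~Fercoq and Z.~Qu, ``Restarting the accelerated coordinate descent method with a rough strong convexity estimate,'' \emph{Comput. Optim. Appl.}, vol.~75, 2020.
\bibitem{applegate} D.~Applegate, O.~Hinder, H.~Lu and M.~Lubin, ``Faster first-order primal-dual methods for linear programming using restarts and sharpness,'' \emph{Math. Program.}, vol.~201, 2023.
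\bibitem{luyang} H.~Lu and J.~Yang, ``Nearly optimal linear convergence of stochastic primal-dual methods for linear programming,'' arXiv:2111.05530.
\bibitem{song} C.~Song, C.~Y.~Lin, S.~J.~Wright and J.~Diakonikolas, ``Coordinate linear variance reduction for generalized linear programming,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{even} M.~Even \emph{et al.}, ``Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{bc} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{datko} R.~Datko, ``Extending a theorem of A.~M.~Liapunov to Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol.~32, 1970.
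\bibitem{iutzeler} F.~Iutzeler, P.~Bianchi, P.~Ciblat and W.~Hachem, ``Asynchronous distributed optimization using a randomized alternating direction method of multipliers,'' in \emph{Proc. IEEE CDC}, 2013.
\bibitem{friedrichs} H.~H.~Bauschke, J.~Y.~Bello Cruz, T.~T.~A.~Nghia, H.~M.~Phan and X.~Wang, ``The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle,'' \emph{J. Approx. Theory}, vol.~185, 2014.
\bibitem{you} P.~You and E.~Mallada, ``Saddle flow dynamics: Observable certificates and separable regularization,'' in \emph{Proc. ACC}, 2021.
\bibitem{li} W.~Li, ``Error bounds for piecewise convex quadratic programs and applications,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.
\bibitem{robinson} S.~M.~Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Program. Study}, vol.~14, 1981.
\bibitem{hoffman} A.~J.~Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
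\bibitem{wang} P.-W.~Wang and C.-J.~Lin, ``Iteration complexity of feasible descent methods for convex optimization,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014.
\bibitem{fiedler} M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, 1973.
\bibitem{nesterov} Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\end{document}
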